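\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pt}{\pi_{\mathrm{test}}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{An efficient counterfactual estimator for any number of actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with its exact constant, the smallest asymptotic mean square error achievable in off-policy evaluation when the number of actions may be smaller than, comparable to, or larger than the sample size. Rewards and importance weights are bounded, and the reward distributions are otherwise arbitrary. The optimal error is a prediction error plus a penalty on the drift of the predictor. It exceeds the classical efficiency bound unless the mean rewards can be learned. A single estimator attains it in all regimes, without knowledge of the reward distributions, and asymptotically dominates \emph{Empirical Average}, \emph{Basic Importance Sampling} and \emph{Normalized Importance Sampling}. We also characterize when reweighting empirical averages is enough, and we treat data logged by multiple policies.
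\end{abstract}

\section{Introduction}

Before a new policy $\pt$ is deployed, one usually wants to estimate its expected reward from data logged by other policies. The standard tools are \emph{Empirical Average} (EA), \emph{Basic} and \emph{Normalized Importance Sampling} (BIS, NIS), doubly robust estimation \cite{dudik} and, with several logging policies, \emph{Fused Importance Sampling} (FIS, \cite{veach,agarwal}).

Nedelec, Le Roux and Perchet \cite{nlp} wrote EA, BIS and NIS as reweighted empirical averages. They split the variance into a part $V_{\mathrm{int}}$ due to the rewards and a part $V_{\mathrm{path}}$ due to the sampled actions, and showed that each estimator balances the two badly in some regime. The optimal weights they derived depend on the unknown mean rewards. This leaves the main question open: what is the best error that an actual estimator can reach, and can one estimator reach it in every regime?

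Later work answers parts of this question. When the mean rewards can be estimated consistently, the answer is the classical efficiency bound, for one logging policy \cite{hahn,hirano} or several \cite{kallus,huh}. That bound can be out of reach otherwise \cite{ritov,mou}, as happens when many actions are seen only a few times. For that case, \cite{li} gave worst-case bounds and \cite{ma} found the worst-case risk up to a universal constant; \cite{pw} gives constant-factor results for general separable functionals. But with bounded rewards and weights, BIS is already rate-optimal. The tradeoff described in \cite{nlp} therefore lies in the constant and in its dependence on the instance.

In section~\ref{sec:single} we find this constant, prove that no estimator improves on it in the local minimax sense, and construct an estimator that always attains it. We then show that the best reweighting is a harmonic interpolation between BIS and EA, and we say exactly when it is efficient. In section~\ref{sec:multiple} we extend the main theorem to multiple policies and prove a sharp finite-sample bound for arbitrary policies.

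Several ingredients come from earlier work. Describing an instance by the histogram of its parameters is the idea of compound decision theory \cite{robbins}. For i.i.d.\ mixture models, information bounds can be written as abstract projections \cite{vdv,zhang}, which are related to locally best unbiased estimators \cite{stein}. Leave-one-out adjustment appears in \cite{loop}, and fitting a regression to minimize variance appears in \cite{rubin}. What we add is that leave-one-out corrections exhaust all possible gains (Lemma~\ref{lem:dual}), that the resulting bound holds for fixed rewards in all regimes at once, and that it is attained adaptively.

We now fix the notation. The set of actions is finite. Action $\tau$ yields rewards in $[0,1]$ with unknown law $\nu_\tau$, mean $\bar r(\tau)$ and variance $V_r(\tau)$. We estimate $J=\sum_\tau\pt(\tau)\bar r(\tau)$ from $N\ge2$ independent rounds. In round $i$ we observe $\tau_i\sim\pi_i$ and $r_i\sim\nu_{\tau_i}$, where the policies $\pi_i$ are known and fixed in advance. The sampled path is $s=(\tau_i)_i$. Action $\tau$ is drawn $k_\tau$ times and $X_\tau$ is the multiset of its rewards. We write $\hat r(X)$ for the average of a multiset $X$, with $\hat r(\emptyset)=0$, and $X\pm r$ for adding or removing one reward. The expected count and the importance weight are
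\[
m_\tau=\sum_{i=1}^N\pi_i(\tau),\qquad w_\tau=\frac{N\pt(\tau)}{m_\tau}.
\]
We assume $N\pt(\tau)\le Wm_\tau$ for a constant $W$, and we discard the actions with $m_\tau=0$.

Each action has a known feature $x_\tau$ in a fixed compact metric space $\cX$. We require $w_\tau=w(x_\tau)$ and $m_\tau=m(x_\tau)$ for fixed continuous maps $w:\cX\to[0,W]$ and $m:\cX\to[0,\infty]$. One can always take $x_\tau=(w_\tau,m_\tau)$, and append any bounded side information. Let $\cP$ be the space of laws on $[0,1]$ with the Wasserstein distance. The \emph{profile} of the instance $\nu=(\nu_\tau)_\tau$ is the probability measure
\[
\Gamma_N(\nu)=\sum_\tau\frac{m_\tau}{N}\,\delta_{(x_\tau,\nu_\tau)}\qquad\text{on }\cX\times\cP .
\]
We let $N\to\infty$, and allow the actions, the policies and the reward laws to change with $N$. We suppose that $\Gamma_N(\nu)$ converges weakly to some $\Gamma$. By compactness, every sequence of problems has such a subsequence. A probability measure on $\cP$ is called a \emph{population}, and $\Gamma_x$ denotes the conditional law of $\nu$ given $x$ under $\Gamma$.

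\section{Data logged by a single policy}
\label{sec:single}

In this section all the $\pi_i$ are equal.

\subsection{The optimal error}

Consider one action with reward law $\nu$ and mean $\bar r$. Let $X$ consist of $k\sim\mathrm{Poisson}(m)$ of its rewards, and let $r$ be a fresh reward. A \emph{predictor} is a function $u(X)$. Its \emph{drift} is the expected change caused by one more observation,
\[
\partial_\nu u(X)=\int\big(u(X+r)-u(X)\big)\,\nu(dr).
\]
We set
\begin{align}
Y^\circ(u)&=\sum_{r_i\in X}\big(r_i-u(X-r_i)\big)+m\,u(X),\nonumber\\
q_m(u,\nu)&=\E_\nu\big[(r-u(X))^2\big]+m\,\E_\nu\big[(\partial_\nu u(X))^2\big].\label{eq:q}
\end{align}
Thus $Y^\circ(u)=\sum_i r_i+Du$, where $Du(X)=m\,u(X)-\sum_iu(X-r_i)$.

\begin{lemma}[Variance of a leave-one-out estimator]\label{lem:iso}
If $|u|$ is bounded by a polynomial in $k$, then $\E_\nu Y^\circ(u)=m\bar r$ and $\V_\nu Y^\circ(u)=m\,q_m(u,\nu)$. Moreover, $\E_\nu Du=0$ and
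\begin{equation}\label{eq:D}
\E_\nu(Du)^2=m\,\E_\nu u^2+m^2\,\E_\nu(\partial_\nu u)^2 .
\end{equation}
\end{lemma}

\begin{proof}
This is a case of the Kabanov--Skorokhod isometry \cite{last}. For a function $g(X,r)$, put $A=\sum_ig(X-r_i,r_i)$ and $B=m\int g(X,r)\nu(dr)$. Since $j\,\Pb(k=j)=m\,\Pb(k=j-1)$, we have $\E A=\E B$ (Mecke's identity). With fresh rewards $r,r'$, the same identity gives
\begin{gather*}
\E A^2=m\,\E g(X,r)^2+m^2\,\E[g(X+r',r)g(X+r,r')],\\
\E AB=m^2\,\E[g(X,r)g(X+r,r')],\qquad \E B^2=m^2\,\E[g(X,r)g(X,r')].
\end{gather*}
Hence
\[
\E(A-B)^2=m\,\E g(X,r)^2+m^2\,\E\big[(g(X+r',r)-g(X,r))(g(X+r,r')-g(X,r'))\big].
\]
Take $g=r-u(X)$, and then $g=-u(X)$.
\end{proof}

We put $q_\infty(u,\nu)=\V_\nu(r)$. For a population $G$ and $m\in[0,\infty]$, define
\begin{equation}\label{eq:V}
\psi(G,m)=\inf_{u}\int q_m(u,\nu)\,G(d\nu),\qquad
\cV(\Gamma)=\int w(x)^2\,\psi\big(\Gamma_x,m(x)\big)\,d\Gamma ,
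\end{equation}
where $u$ ranges over bounded measurable predictors. We will show that the optimal error is $\cV(\Gamma)/N$.

\subsection{An estimator that attains it}

Let $X_\tau^{-i}$ be the rewards of $\tau$ outside round $i$. For a predictor $u(x,X)$ that may also use the feature, put
\[
Y_\tau(u)=\sum_{i=1}^N\Big[1_{\tau_i=\tau}\big(r_i-u(x_\tau,X_\tau^{-i})\big)+\pi_i(\tau)\,u(x_\tau,X_\tau^{-i})\Big].
\]
Since $X_\tau^{-i}$ is independent of round $i$, we have $\E Y_\tau(u)=m_\tau\bar r(\tau)$. Let $L=\lceil\log N\rceil$. Then
\[
\hJ_u=\frac1N\sum_{\tau:\,m_\tau\le L}w_\tau Y_\tau(u)+\sum_{\tau:\,m_\tau>L}\pt(\tau)\frac{\hat r(X_\tau)}{\Pb(k_\tau>0)}
\]
is unbiased for every $u$, and it remains to choose $u$.

A \emph{correction of degree $j$} is a function $v(x,X)$ that is continuous for each size of $X$ and vanishes when $X$ has more than $j$ elements. Fix a list $v_1,v_2,\dots$ that contains, for every $j$, a uniformly dense set of corrections of degree $j$. When $\cX\subset\mathbb R^d$, one can use for each size of $X$ the polynomials with rational coefficients that are symmetric in the rewards. By inserting zeros in the list, we ensure that $v_l$ has degree $l$ and $|v_l|\le l$. With $u_l=\hat r+v_l$, we define \emph{Leave-one-out Importance Sampling} (LIS) by
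\[
\widehat S_l=\frac1N\sum_{\tau:\,m_\tau\le L}w_\tau^2\,Y_\tau(u_l)^2,\qquad
\hat\theta_l=\frac{e^{-L\widehat S_l}}{\sum_{j\le L}e^{-L\widehat S_j}},\qquad
\hJ_{\mathrm{LIS}}=\sum_{l\le L}\hat\theta_l\,\hJ_{u_l}.
\]

\begin{theorem}[LIS is efficient]\label{thm:main}
For every sequence of problems with $\Gamma_N(\nu)\to\Gamma$:
\begin{itemize}
\item[(a)] $\displaystyle\limsup_{N}\,N\cdot\MSE_\nu(\hJ_{\mathrm{LIS}})\le\cV(\Gamma)$.
\item[(b)] For every weak neighborhood $U$ of $\Gamma$ and every sequence of estimators $\hJ$, biased or not,
\[
\liminf_N\ \sup_{\nu':\,\Gamma_N(\nu')\in U}N\cdot\MSE_{\nu'}(\hJ)\ \ge\ \cV(\Gamma).
\]
\end{itemize}
\end{theorem}

The proofs are in appendices~\ref{app:upper} and~\ref{app:lower}. Part (a) holds along every subsequence of instances whose profiles tend to $\Gamma$. By a diagonal argument, the limiting worst-case error of LIS over $U$ therefore tends to $\cV(\Gamma)$ as $U$ shrinks, so the two bounds match. The estimator in (b) may depend on $\Gamma$ and $U$, whereas LIS uses neither.

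\subsection{Suboptimality of the usual estimators}

For a population $G$, let $c$ and $\eta^2$ be the mean and the variance of $\bar r$, and let $\sigma^2$ be the mean of $\V_\nu(r)$. By \eqref{eq:V}, $\psi(G,0)=\sigma^2+\eta^2$ and $\psi(G,\infty)=\sigma^2$. If $\eta=0$, then $\psi(G,m)=\sigma^2$ for all $m$. Otherwise, put
\[
\rho=\frac{\eta^2}{\sigma^2+\eta^2},\qquad \varphi(k)=\frac{k}{1-\rho+\rho k}\quad(k\ge1),\qquad\varphi(0)=0 .
\]
We call $G$ \emph{linear} if $\E[\bar r\mid X]=c+\rho\,\varphi(k)(\hat r(X)-c)$ for every sample size $k$. Bernoulli rewards with Beta-distributed means are an example.

\begin{theorem}[Harmonic weights]\label{thm:harm}
Let $\eta>0$, $0<m<\infty$ and $k\sim\mathrm{Poisson}(m)$. Then
\begin{equation}\label{eq:sandwich}
\sigma^2+\frac{m\,\eta^2}{e^m-1}\ \le\ \psi(G,m)\ \le\ m\Big(\frac{\sigma^2+\eta^2}{\E\varphi(k)}-\eta^2\Big)\ <\ \sigma^2+\eta^2 .
\end{equation}
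The third quantity is $m$ times the smallest $G$-averaged variance of an unbiased estimator of the form $c'+\omega(k)(\hat r(X)-c')$ with $\omega(0)=0$. It is reached at $c'=c$ and $\omega=\varphi/\E\varphi(k)$. It equals $\psi(G,m)$ if and only if $G$ is linear.
\end{theorem}

The proof is in appendix~\ref{app:harm}. The function $\varphi$ is a weighted harmonic mean of $k$ and $1$, which up to scale are the weights of BIS and EA. It is proportional to the credibility weight of \cite{buhlmann}. It was observed in \cite{nlp} that NIS is approximately such a harmonic mean, with proportions set by $\pt$ although the reward variance ought to set them. Theorem~\ref{thm:harm} gives the right proportions.

The theorem also shows that unbiased reweighting is not always enough. Take Bernoulli rewards whose mean is $1/4$ or $3/4$ with equal probability. The posterior mean never exceeds $3/4$, so this population is not linear.

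Now let
\[
\cV_0=\int w^2\,\psi(\Gamma_x,0)\,d\Gamma,\qquad \cV_\infty=\int w^2\,\psi(\Gamma_x,\infty)\,d\Gamma .
\]
The first is the variance of doubly robust estimation with the best regression on the features. The second is the classical efficiency bound. By \eqref{eq:sandwich},
\[
\cV_\infty\le\cV(\Gamma)\le\cV_0 .
\]
Consider the features $x$ with $w(x)>0$ at which $\Gamma_x$ has $\eta>0$. The first inequality is strict exactly when those with $m(x)<\infty$ have positive mass. The second is strict exactly when those with $m(x)>0$ have positive mass.

\begin{corollary}[LIS dominates BIS, NIS and EA]\label{cor:dom}
For every sequence of problems with $\Gamma_N(\nu)\to\Gamma$, the quantity $\liminf N\cdot\MSE_\nu$ is at least $\cV_0$ for BIS and NIS, and at least $\cV(\Gamma)$ for EA.
\end{corollary}

\begin{proof}
Draw $(x,\nu)\sim\Gamma$ and $r\sim\nu$, so that $\cV_0=\E[w^2\,\V(r\mid x)]$. For BIS, $N\cdot\MSE\to\V(wr)\ge\cV_0$. For NIS, the central limit theorem and Fatou's lemma give the lower bound $\E[w^2(r-\lim J)^2]\ge\cV_0$.

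The bias of EA, $\sum_\tau\pt(\tau)\hat r(X_\tau)$, tends to $-\E[wre^{-m}]$. If this limit is nonzero, then $N\cdot\MSE\to\infty$. Otherwise $wr=0$ almost surely on $\{m<\infty\}$, so $\cV(\Gamma)=\E[w^2\,\V_\nu(r)1_{m=\infty}]$. By the Cauchy--Schwarz inequality, $m_\tau\E[1_{k_\tau>0}/k_\tau]\ge\Pb(k_\tau>0)^2\ge(1-e^{-m_\tau})^2$. Hence $NV_{\mathrm{int}}\ge\int w^2\,\V_\nu(r)(1-e^{-m})^2d\Gamma_N$, whose limit is at least $\cV(\Gamma)$.
\end{proof}

\subsection{An example}

Take $N/m$ actions, uniform logging and target policies, and Bernoulli rewards whose means have a histogram tending to $\mathrm{Beta}(1/2,1/2)$. This population is linear, with $\sigma^2=\eta^2=1/8$. Theorem~\ref{thm:harm} gives
\[
\cV(\Gamma)=\frac{m(1-e^{-m})}{8(m-1+e^{-m})}.
\]
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
samples per action $m$ & $\to0$ & $1$ & $2$ & $5$ & $20$ & $\to\infty$\\\hline
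optimal $N\cdot\MSE$ & $0.250$ & $0.215$ & $0.190$ & $0.155$ & $0.132$ & $0.125$\\\hline
\end{tabular}
\end{center}
For every fixed $m$, BIS and NIS have $N\cdot\MSE\to1/4$, EA is inconsistent, and the classical bound $1/8$ cannot be reached.

\section{Data logged by multiple policies}
\label{sec:multiple}

\subsection{LIS and FIS}

We now let the $\pi_i$ differ. Put
\[
\delta_N=\max\Big\{\frac1N,\ \max_{i,\tau}\frac{\pi_i(\tau)}{1+m_\tau}\Big\},
\]
and define LIS as before with $L=\lceil\log(1/\delta_N)\rceil$. A single policy has $\delta_N=1/N$. If every logging policy is used at least $n$ times, then $\delta_N\le1/n$, however many policies there are. If no policy gives an action probability more than $p$, then $\delta_N\le\max(p,1/N)$, even when every round has its own policy.

\begin{theorem}[LIS is efficient with multiple policies]\label{thm:multi}
Both parts of Theorem~\ref{thm:main} hold whenever $\delta_N\to0$.
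\end{theorem}

The appendix proves this statement, which contains Theorem~\ref{thm:main}.

We can now compare LIS with $\hJ_{\mathrm{FIS}}=\frac1N\sum_iw_{\tau_i}r_i$. Suppose that there is a fixed number of policies, with limiting shares $\alpha_j>0$. Include in the features the ratio $t_j$ of each policy to the average policy. Then $N\cdot\MSE(\hJ_{\mathrm{FIS}})$ tends to
\[
\sum_j\alpha_j\V_{t_j\Gamma}(wr)\ \ge\ \sum_j\alpha_j\int t_j\,w^2\,\V(r\mid x)\,d\Gamma=\cV_0 .
\]
So LIS asymptotically dominates FIS, which dominates BIS \cite{agarwal,nlp}.

\subsection{The optimal estimator for arbitrary policies}

Some condition on the policies is needed in Theorem~\ref{thm:multi}. If each round deterministically plays its own action and $\pt$ is uniform, then EA has $N\cdot\MSE\to\sigma^2$, which is below $\psi(G,1)$ when $\eta>0$. For such peaked policies, the whole law of $k_\tau$ matters.

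We can still give an exact answer when the reward laws are drawn independently from a linear population. Define \emph{Harmonic Importance Sampling} (HIS) and a number $\Phi$ by
\[
\hJ_{\mathrm{HIS}}=c+\sum_\tau\pt(\tau)\frac{\varphi(k_\tau)}{\E\varphi(k_\tau)}\big(\hat r(X_\tau)-c\big),\qquad
\Phi=\sum_\tau\pt(\tau)^2\Big(\frac{\sigma^2+\eta^2}{\E\varphi(k_\tau)}-\eta^2\Big).
\]
HIS is unbiased on every instance. At $\rho=0$ it is FIS with baseline $c$, and at $\rho=1$ it is a debiased EA.

\begin{theorem}[Finite-sample optimality of HIS]\label{thm:finite}
Let $N$ and $\pi_1,\dots,\pi_N$ be arbitrary, and let $G$ be linear with $\eta>0$.
\begin{itemize}
\item[(a)] If the $\nu_\tau$ are drawn independently from $G$, then HIS has average MSE equal to $\Phi$, and every unbiased estimator has average MSE at least $\Phi$.
\item[(b)] For $0<\varepsilon<1$, let $R_\varepsilon(\hJ)$ be the supremum of the average MSE of $\hJ$ when the $\nu_\tau$ are drawn independently from populations whose densities with respect to $G$ lie in $[1-\varepsilon,1+\varepsilon]$. Then, with the infimum taken over all estimators,
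\[
(1-\varepsilon)\Phi-\frac{10W^2}{(\rho\varepsilon N)^2}\ \le\ \inf_{\hJ}R_\varepsilon(\hJ)\ \le\ R_\varepsilon(\hJ_{\mathrm{HIS}})\ \le\ (1+2\varepsilon)\Phi .
\]
\end{itemize}
\end{theorem}

The proof is in appendix~\ref{app:harm}. Jensen's inequality gives $\Phi\ge\sigma^2\sum_\tau\pt(\tau)^2/m_\tau\ge\sigma^2/N$, so the remainder in (b) is of lower order when $\sigma>0$.

For $\sigma=0$, part (a) is the Godambe--Joshi bound \cite{godambe}. The optimal unbiased weights of \cite{nlp} were sought among sums of one term per round, whereas (a) covers every unbiased estimator. Since $\varphi$ is concave, Hoeffding's comparison theorem \cite{hoeffding} also shows that $\Phi$ is never larger for $N$ distinct policies than for $N$ rounds of their average.

\section{Conclusion}

The choice between EA, BIS, NIS and FIS can be avoided to first order. One estimator is asymptotically at least as good as all of them, and its error $\cV(\Gamma)/N$ is the local minimax risk. For linear populations, such as Beta-distributed click rates, two parameters and harmonic weights already give the optimal error.

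The main theorem has no rate of convergence, and LIS was designed for generality and not for small samples. We have not treated unbounded weights, unknown context distributions, or policies that depend on past rewards. The optimal error for fixed rewards when $\delta_N\not\to0$ also remains open.

\appendix

\section{Proof: Reduction to one action}

We use three standard facts about a count $k$ of mean $m$ that is Poisson or a sum of independent Bernoulli variables.

First, $\E t^k\le e^{-m(1-t)}$ on $[0,1]$. So $\Pb(k=0)\le e^{-m}$, and integrating against $1$ and $1-t$ gives the first two bounds in
\begin{equation}\label{eq:inv}
\E\frac1{k+1}\le\frac1m,\qquad \E\frac1{(k+1)(k+2)}\le\frac1{m^2},\qquad \E\frac{1_{k>0}}k\le\frac1m+\frac3{m^2}.
\end{equation}
The last bound follows from $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$. Second, the $j$th factorial moment of $k$ is at most $m^j$. Third, the total variation distance between the law of $k_\tau$ and $\mathrm{Poisson}(m_\tau)$ is at most \cite{lecam}
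\begin{equation}\label{eq:lecam}
\textstyle\sum_i\pi_i(\tau)^2\le m_\tau(1+m_\tau)\delta_N .
\end{equation}

\begin{lemma}[Variance of a sum over actions]\label{lem:var}
Let the variables $e_\tau$ be square integrable and independent given $s$. Suppose that $g_\tau=\E[e_\tau\mid s]$ depends only on $(1_{\tau_i=\tau})_i$. Then $\V(\sum_\tau e_\tau)=V_{\mathrm{int}}+V_{\mathrm{path}}$, where
\[
V_{\mathrm{int}}=\sum_\tau\E\,\V(e_\tau\mid s),\qquad V_{\mathrm{path}}=\V\Big(\sum_\tau g_\tau\Big)\le\kappa\sum_\tau\V(g_\tau).
\]
One can always take $\kappa=2$. If $\pi_i(\tau)\le p<1$ for all $i$ and all actions in the sum, one can take $\kappa=1/(1-p)$.
\end{lemma}

\begin{proof}
The decomposition is the law of total variance. Let $\xi_{i\tau}$ be $1_{\tau_i=\tau}$ centered and scaled to unit variance, or $0$ if this indicator is constant. Let $C_i$ be the covariance matrix of $(\xi_{i\tau})_\tau$, over the actions in the sum. For any numbers $a_\tau$,
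\[
\V(a_{\tau_i})=\tfrac12\sum_{\tau\ne\tau'}\pi_i(\tau)\pi_i(\tau')(a_\tau-a_{\tau'})^2\le2\sum_\tau\pi_i(\tau)(1-\pi_i(\tau))a_\tau^2,
\]
and also $\V(a_{\tau_i})\le\sum_\tau\pi_i(\tau)a_\tau^2$. So $C_i\preceq\kappa\,\mathrm{Id}$ in both cases.

Expand $g_\tau=\sum_{I\subset[N]}\hat g_\tau(I)\prod_{i\in I}\xi_{i\tau}$, with coefficient $0$ on vanishing products. Since the rounds are independent,
\[
V_{\mathrm{path}}=\sum_{I\ne\emptyset}\hat g(I)^\top C_I\,\hat g(I),\qquad \sum_\tau\V(g_\tau)=\sum_{I\neq\emptyset}\|\hat g(I)\|^2,
\]
where $C_I$ is the entrywise product of the $C_i$, $i\in I$. If $B\succeq0$ has diagonal entries at most $1$, the Schur product theorem gives $(\kappa\,\mathrm{Id}-C_i)\circ B\succeq0$, hence $C_i\circ B\preceq\kappa\,\mathrm{Id}$. Therefore $C_I\preceq\kappa\,\mathrm{Id}$.
\end{proof}

The next lemma adapts the differential inequality method of \cite{hodges} to a random target. Write $f_\tau=\pt(\tau)\bar r(\tau)$.

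\begin{lemma}[Lower bound from independent priors]\label{lem:lb}
Let $G_\tau$ be populations, and let $h_\tau(\nu_\tau)$ satisfy $|h_\tau|\le b$ and $\int h_\tau\,dG_\tau=0$. Let $a>0$ with $ab<1$. For $|t|\le a$, let $\E_t$ denote expectation when the $\nu_\tau$ are drawn independently from $(1+th_\tau)G_\tau$. Then every estimator satisfies
\[
\sup_{|t|\le a}\E_t(\hJ-J)^2\ge(1-ab)\sum_\tau\Lambda_\tau-\frac{10}{a^2},\qquad
\Lambda_\tau=\E_0\V_0(f_\tau+h_\tau\mid X_\tau)-\E_0h_\tau^2 .
\]
\end{lemma}

\begin{proof}
We may clip $\hJ$ to $[0,1]$. Put $\alpha=1-ab$, $h_\tau^t=h_\tau/(1+th_\tau)$ and $H=\sum_\tau h^t_\tau$. Under $\E_t$, the $h_\tau^t$ are independent and centered. The bias $\beta(t)=\E_t(\hJ-J)$ is a polynomial in $t$, with $\beta'=\E_t[(\hJ-J)H]$. Therefore
\[
\E_t(\hJ-J)^2-\beta^2-2\alpha\beta'=\E_t\Big(\hJ-\beta-\sum_\tau(f_\tau+\alpha h_\tau^t)\Big)^2-\alpha^2\sum_\tau\E_t(h_\tau^t)^2 .
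\]
Given the data, the $\nu_\tau$ are independent and the law of $\nu_\tau$ depends only on $X_\tau$. So the first term on the right is at least the sum of the expected posterior variances. Put $e_\tau=\E_t[f_\tau+\alpha h_\tau^t\mid X_\tau]-f_\tau$. The right side is then at least
\begin{align*}
\sum_\tau\E_t[e_\tau^2-2\alpha e_\tau h_\tau^t]&=\sum_\tau\big(\E_te_\tau^2-2\alpha\E_0[e_\tau h_\tau]\big)\\
&\ge\alpha\sum_\tau\big(\E_0(e_\tau-h_\tau)^2-\E_0h_\tau^2\big)\ \ge\ \alpha\sum_\tau\Lambda_\tau .
\end{align*}
Here we used $1+th_\tau\ge\alpha$, and then the fact that $e_\tau+f_\tau$ is a function of $X_\tau$.

Finally, integrate in $t$ against the density $\mu_a(t)=\frac{15}{16a}(1-t^2/a^2)^2$ on $[-a,a]$. Integration by parts gives
\[
\int(\beta^2+2\alpha\beta')\mu_a=\int(\beta^2\mu_a-2\alpha\beta\mu_a')\ge-\alpha^2\int\frac{\mu_a'^2}{\mu_a}=-\frac{10\alpha^2}{a^2}.\qedhere
\]
\end{proof}

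\section{Proof: Properties of $\psi$}

Call $G$ \emph{regular} if it is carried by the simplex of laws on a finite set $A\subset[0,1]$, and dominates a positive multiple of the uniform measure on this simplex.

Any $G$ has a regular approximation $G^\varepsilon$. First round every reward at random, without bias, to a neighboring point of a finite grid of mesh at most $\varepsilon$. Then mix the resulting population with the uniform measure on the simplex, giving the latter weight $\varepsilon$. The Wasserstein distance between $G^\varepsilon$ and $G$ is at most $2\varepsilon$.

\begin{lemma}[Elementary properties]\label{lem:psi}
Let $0\le m\le m'<\infty$.
\begin{itemize}
\item[(i)] $\psi(\int G_x\,dP(x),m)\ge\int\psi(G_x,m)\,dP(x)$ for every mixture of populations.
\item[(ii)] $0\le\psi(G,m)-\psi(G,m')\le(m'-m)/4$.
\item[(iii)] $\psi(G^\varepsilon,m)\ge(1-\varepsilon)\psi(G,m)$.
\item[(iv)] For each $l$, the function $\bar q_l(x,\nu)=q_{m(x)}(u_l(x,\cdot),\nu)$ is continuous on $\cX\times\cP$. Moreover, $\inf_l\int w^2\bar q_l\,d\Gamma=\cV(\Gamma)$.
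\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\psi(\cdot,m)$ is an infimum of linear functions.

(ii) Let $m<m'$. Given $u$, let $u'(X)$ be the expected value of $u$ after each point of $X$ is kept with probability $a=m/m'$. The drift of $u'$ is $a$ times the conditional expectation of the drift of $u$. Since $m'a^2\le m$, Jensen's inequality gives $q_{m'}(u',\nu)\le q_m(u,\nu)$. In the other direction, the Poisson probabilities at $m$ are at most $e^{m'-m}$ times those at $m'$, so $q_m\le e^{m'-m}q_{m'}$. We conclude with $\psi(G,m)\le\psi(G,0)\le1/4$.

(iii) Given a predictor for rounded rewards, average it over the rounding. By Jensen's inequality, this increases neither term of \eqref{eq:q}. So rounding does not decrease $\psi$. Now use (i) and $\psi\ge0$.

(iv) Where $m(x)<\infty$, the function $\bar q_l$ is a locally uniformly convergent series of continuous functions. For the predictor $\hat r$, we have $\E(\hat r-\bar r)^2\le\E[1_{k>0}/k]+e^{-m}$ and $|\partial_\nu\hat r|\le1/(k+1)$. By \eqref{eq:inv}, $q_m(\hat r,\nu)\to\V_\nu(r)$ as $m\to\infty$, uniformly in $\nu$. A correction of degree $j$ changes $q_m$ by $O((1+m)\Pb(k\le j))$, which tends to $0$. This proves continuity. The same estimate shows that $q$ is continuous under uniform convergence of corrections of a fixed degree, uniformly in $(x,\nu)$. So the infimum over $l$ equals the infimum over all corrections.

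Now take a countable family $u^{(1)},u^{(2)},\dots$ of predictors $\hat r+v$, where the corrections $v$ do not depend on $x$ and are dense in each degree. Then
\[
\psi(G,m)=\inf_j\int q_m(u^{(j)},\nu)\,dG\qquad\text{for all $G$ and $m$}.
\]
Indeed, a bounded predictor can be replaced by $\hat r$ for large $k$ at arbitrarily small cost. For the finitely many remaining $k$, it can be approximated in $L^2$ by continuous symmetric functions.

The functions $F_j(x)=w(x)^2\int q_{m(x)}(u^{(j)},\nu)\Gamma_x(d\nu)$ are bounded and measurable, so $\int\min_{j\le n}F_j\,d\Gamma\downarrow\cV(\Gamma)$. For fixed $n$, partition $\cX$ according to the first minimizing index. By regularity of $\Gamma$ and Urysohn's lemma, the indicators of this partition can be approximated in $L^1(\Gamma)$ by a continuous partition of unity $(\chi_j)_{j\le n}$. The predictor $u=\sum_j\chi_j(x)u^{(j)}$ is $\hat r$ plus a correction. Since $q$ is convex in $u$, we have $\int w^2q\,d\Gamma\le\sum_j\int\chi_jF_j\,d\Gamma$. So the infimum is at most $\cV(\Gamma)$. The reverse inequality holds by definition.
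\end{proof}

The next lemma is the reason why the upper and lower bounds meet. Let $\nu\sim G$, and let $X$ consist of $\mathrm{Poisson}(m)$ rewards from $\nu$. For a bounded centered function $h(\nu)$, put
\[
\lambda(h,m)=\frac1m\Big(\E\,\V(m\bar r+h\mid X)-\E h^2\Big).
\]
The bracket equals $m^2\,\E\V(\bar r\mid X)+2m\,\E\,\mathrm{Cov}(\bar r,h\mid X)-\E\big(\E[h\mid X]\big)^2$. Since $\E[h\mid X=\emptyset]=0$, the function $\lambda(h,\cdot)$ extends continuously to $[0,\infty)$, with
\[
\lambda(h,0)=2\,\mathrm{Cov}(\bar r,h)-\E\big(\E[h\mid r]\big)^2 .
\]

\begin{lemma}[Leave-one-out corrections are complete]\label{lem:dual}
Let $G$ be regular.
\begin{itemize}
\item[(i)] Let $0<m<\infty$. If $Y(X)\in L^2$ satisfies $\E_\nu Y=m\bar r$ for $G$-almost every $\nu$, then $\E(Y-m\bar r)^2\ge m\,\psi(G,m)$.
\item[(ii)] For $0\le m<\infty$, we have $\sup_h\lambda(h,m)\ge\psi(G,m)$.
\end{itemize}
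\end{lemma}

\begin{proof}
(i) Put $Z=Y-\sum_ir_i$. By Lemma~\ref{lem:iso}, it suffices to show that $Z$ is an $L^2$ limit of functions $Du$ with $u$ bounded. Identify $X$ with its vector of counts $n\in\mathbb N^A$, so that $k=\sum_an_a$ and
\[
Du(n)=m\,u(n)-\sum_an_a\,u(n-e_a).
\]
By recursion on $k$, the equation $Du=Z$ has a unique solution $u$, and $u(n)$ depends only on the values $Z(n')$ with $n'\le n$. In particular, $u$ does not depend on $\nu$. We will show that $u\in L^2$.

By regularity, $Z\in L^2(\Pb_{\nu^\circ})$ for some $\nu^\circ$ of full support. By the Cauchy--Schwarz inequality, the series defining $\E_\nu Z$ then converges absolutely and uniformly on the simplex. It is thus continuous in $\nu$. It vanishes on a dense set, so $\E_\nu Z=0$ for every $\nu$ on $A$.

Fix any $\nu$ with $Z\in L^2(\Pb_\nu)$, and restrict $A$ to its support. Let $z\in\mathbb R^A$ satisfy $\sum_a\nu_az_a=0$. For small $t$, the likelihood ratio of $(1+tz)\nu$ to $\nu$ is $\prod_a(1+tz_a)^{n_a}$. Its $d$th Taylor coefficient in $t$ is a polynomial in $n$ with leading part $(z\cdot n)^d/d!$. Let $E$ be the span of these coefficients, over all such $z$ and all $d\ge0$. Differentiating in $t$ shows that any function in $L^2(\Pb_\nu)$ with mean zero under all laws on $A$ is orthogonal to $E$. This applies to $Z$, and to $Dp$ for every polynomial $p$.

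The leading part of $Dp$ is $-k$ times that of $p$. The linear forms $z\cdot n$ and $k$ together span all linear forms. By polarization, every homogeneous polynomial of degree $d$ is therefore a combination of powers $(z\cdot n)^d$ plus a multiple of $k$. Induction on the degree gives
\[
\{\text{polynomials}\}=E\ \oplus\ D\{\text{polynomials}\}.
\]
Polynomials are dense in $L^2(\Pb_\nu)$ and $Z\perp E$. So $Z=\lim_jDp_j$ in $L^2(\Pb_\nu)$ for some polynomials $p_j$. By \eqref{eq:D}, $m\,\E_\nu p^2\le\E_\nu(Dp)^2$ for every polynomial $p$. Thus $(p_j)$ converges in $L^2(\Pb_\nu)$, and hence pointwise. Its limit solves $Du=Z$, so it is $u$. We obtain
\[
m\,\E_\nu u^2\le\E_\nu Z^2 .
\]
Integrating over $G$ shows that $u\in L^2$. The function $u1_{k<j}$ is bounded, and
\[
D(u1_{k<j})=Z\,1_{k\le j}-m\,u\,1_{k=j}\ \longrightarrow\ Z\qquad\text{in }L^2 .
\]

(ii) Let $m>0$, and let $\mathcal S$ be the $L^2$ closure of $\{\E[g(\nu)\mid X]:g\text{ bounded}\}$. Its orthogonal complement consists of the $Z$ with $\E_\nu Z=0$ for $G$-almost every $\nu$. So the projection $Y$ of $\sum_ir_i$ onto $\mathcal S$ satisfies the hypothesis of (i). With $\hat g=\E[g\mid X]$, we have $\E[Y\hat g]=\E[m\bar rg]$. Since $Y\in\mathcal S$,
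\begin{align*}
m\,\psi(G,m)\le\E Y^2-m^2\E\bar r^2&=\sup_g\big\{2\E[m\bar rg]-\E\hat g^2-m^2\E\bar r^2\big\}\\
&=\sup_g\big\{\E\,\V(g\mid X)-\E(g-m\bar r)^2\big\}.
\end{align*}
Put $h=g-m\bar r$. Centering $h$ can only increase the last expression, which proves the claim.

Let $m=0$. The map $h\mapsto\E[h\mid r]$ is onto $\mathbb R^A$. Indeed, a function orthogonal to its range has mean zero under $G$-almost every $\nu$, so it vanishes by regularity. Choose $h$ with $\E[h\mid r]=r-\E r$. Then $\mathrm{Cov}(\bar r,h)=\mathrm{Cov}(r,h)=\V(r)$, so $\lambda(h,0)=\V(r)=\psi(G,0)$.
\end{proof}

\section{Proof: LIS attains the bound}
\label{app:upper}

Since $\delta_N\to0$, we have $L\to\infty$, $L\le1+\log N$, and $L^j\delta_N\to0$ for every $j$. Call $\tau$ \emph{light} if $m_\tau\le L$, and \emph{heavy} otherwise. Constants $C$ may depend on $W$. Light actions satisfy
\begin{equation}\label{eq:light}
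\pi_i(\tau)\le p:=(1+L)\delta_N,\qquad\E(k_\tau+m_\tau)^4\le CL^3m_\tau .
\end{equation}
Put
\[
Q_l=\frac1N\sum_{\rm light}w_\tau^2\,\V\big(Y_\tau(u_l)\big),\qquad B=\sum_{\rm heavy}\frac{m_\tau}Nw_\tau^2V_r(\tau)\le W^2 .
\]

\paragraph{Step 1: variance of each candidate.}
Apply Lemma~\ref{lem:var} to the terms of $\hJ_{u_l}$. By \eqref{eq:inv}, the heavy actions contribute at most $B(1+3/L)/(1-e^{-L})^2$ to $NV_{\mathrm{int}}$. They also satisfy $\V(g_\tau)\le\pt(\tau)^2/(e^{m_\tau}-1)$, so $N\sum_{\rm heavy}\V(g_\tau)\le W^2L/(e^L-1)$. Treating the two groups of actions separately gives
\[
V_{\mathrm{path}}\le\frac{1+1/L}{1-p}\sum_{\rm light}\V(g_\tau)+2(1+L)\sum_{\rm heavy}\V(g_\tau).
\]
Hence, uniformly in $l$,
\begin{equation}\label{eq:step1}
N\,\V(\hJ_{u_l})\le(1+o(1))\,Q_l+B+o(1).
\end{equation}

\paragraph{Step 2: cost of choosing from the data.}
Since $\E Y_\tau(u)$ does not depend on $u$, the difference $\E\widehat S_l-Q_l$ does not depend on $l$. Replacing $\widehat S_l$ by its mean in $\hat\theta_l$ thus gives deterministic weights $\theta_l\propto e^{-LQ_l}$. The Gibbs variational principle gives $\sum_l\theta_lQ_l\le\min_{l\le L}Q_l+(\log L)/L$. By convexity and \eqref{eq:step1}, the estimator $\widetilde J=\sum_l\theta_l\hJ_{u_l}$ satisfies
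\begin{equation}\label{eq:step2}
N\cdot\MSE(\widetilde J)\le(1+o(1))\min_{l\le L}Q_l+B+o(1).
\end{equation}

We now compare $\widetilde J$ with LIS. For $l\le L$ we have $|Y_\tau(u_l)|\le(L+2)(k_\tau+m_\tau)$. Lemma~\ref{lem:var} and \eqref{eq:light} then give $\V(\widehat S_l)\le CL^7/N$. Also $|\hat\theta_l-\theta_l|\le\min\{1,2L\max_{j\le L}|\widehat S_j-\E\widehat S_j|\}$, so
\[
\E|\hat\theta_l-\theta_l|^4\le CL^{10}/N .
\]
Next, consider the centered variable
\[
\Delta_l=\hJ_{u_l}-\hJ_{\hat r}=\frac1N\sum_{\rm light}w_\tau\sum_i\big(\pi_i(\tau)-1_{\tau_i=\tau}\big)\,v_l(x_\tau,X_\tau^{-i}).
\]
Each inner sum is at most $Lm_\tau+L(L+1)\le3L^2$ in absolute value, and changing one round affects at most two of them. McDiarmid's inequality gives $\|\Delta_l\|_4\le CL^2/\sqrt N$. Both sets of weights sum to one, so $\hJ_{\mathrm{LIS}}-\widetilde J=\sum_l(\hat\theta_l-\theta_l)\Delta_l$. By H\"older's inequality,
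\[
\sqrt N\,\|\hJ_{\mathrm{LIS}}-\widetilde J\|_2\le CL^6N^{-1/4}\to0 .
\]

\paragraph{Step 3: passage to the limit.}
Fix $l$, and let constants depend on it. For a light action, put $u=u_l(x_\tau,\cdot)$, and write $Y^\circ(X)$ for $Y^\circ(u)$ with $m=m_\tau$. Then
\[
\big|Y_\tau(u_l)-Y^\circ(X_\tau)\big|=\Big|\sum_{i:\tau_i=\tau}\pi_i(\tau)\big(u(X_\tau-r_i)-u(X_\tau)\big)\Big|\le Cp\,k_\tau .
\]
By \eqref{eq:lecam}, we can couple $X_\tau$ with a $\mathrm{Poisson}(m_\tau)$ sample $X'$ so that $\Pb(X_\tau\ne X')\le pm_\tau$. The moment bound in \eqref{eq:light} holds for both samples. With the Cauchy--Schwarz inequality, it gives
\[
\E\big(Y_\tau(u_l)-Y^\circ(X')\big)^2\le Cp^2Lm_\tau+C\sqrt{pm_\tau}\sqrt{L^3m_\tau}=o(m_\tau),
\]
uniformly over light actions. Since $\bar q_l$ is bounded, Lemma~\ref{lem:iso} yields $\V(Y_\tau(u_l))=m_\tau(\bar q_l(x_\tau,\nu_\tau)+o(1))$.

For heavy actions, $V_r(\tau)=\bar q_l(x_\tau,\nu_\tau)+o(1)$ uniformly, because $m_\tau>L\to\infty$. Therefore
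\[
Q_l+B=\int w^2\bar q_l\,d\Gamma_N+o(1)\ \longrightarrow\ \int w^2\bar q_l\,d\Gamma .
\]
By \eqref{eq:step2} and the comparison in Step 2, $\limsup N\cdot\MSE(\hJ_{\mathrm{LIS}})\le\int w^2\bar q_l\,d\Gamma$ for every $l$. Lemma~\ref{lem:psi}(iv) concludes the proof.\qed

\section{Proof: No estimator does better}
\label{app:lower}

Fix $0<\varepsilon<1/2$. Choose $M\ge10/\varepsilon^3$ with $\Gamma(m=M)=0$ and $\Gamma(M<m<\infty)\le\varepsilon$. We construct independent priors for a new instance $\nu'$ and apply Lemma~\ref{lem:lb}. Constants $C$ depend only on $W$.

\paragraph{Actions with $m_\tau>M$.}
Take $h_\tau=0$ and $\nu_\tau'(dr)=(1+z(r-\bar r(\tau)))\nu_\tau(dr)$, where $z$ has the density $\mu_\varepsilon$ from the proof of Lemma~\ref{lem:lb}. The mean of $\nu'_\tau$ is $\bar r(\tau)+zV_r(\tau)$. Each reward carries Fisher information at most $V_r(\tau)/(1-\varepsilon)$ about $z$, and the prior carries information $10/\varepsilon^2$.

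The van Trees inequality \cite{gill} says that the Bayes risk for $z$ is at least the inverse of the total information. Applying it given $k_\tau$, and then using Jensen's inequality, we get
\begin{equation}\label{eq:heavy}
N\Lambda_\tau\ \ge\ \frac{N\pt(\tau)^2V_r(\tau)^2}{m_\tau V_r(\tau)/(1-\varepsilon)+10/\varepsilon^2}\ \ge\ \frac{m_\tau}Nw_\tau^2\big(V_r(\tau)-2\varepsilon\big).
\end{equation}

\paragraph{Actions with $m_\tau\le M$.}
Partition $\{x:m(x)\le M\}$ into finitely many cells with $\Gamma$-null boundaries. Choose them so that their diameters, and the oscillations of $m$ and $w^2$ on them, are at most $\varepsilon$. For a cell $K$, let $G_K$ be the law of $\nu$ given $x\in K$ under $\Gamma$, chosen arbitrarily if $\Gamma(K)=0$. An action with $x_\tau\in K$ receives the prior $G_K^\varepsilon$.

The functions $\psi(G^\varepsilon_K,\cdot)$ and $\lambda(h,\cdot)$ are continuous on the compact interval $[0,M]$. By Lemma~\ref{lem:dual}(ii), there is therefore a finite set of bounded centered functions $h$ such that, for each $m\in[0,M]$, one of them satisfies $\lambda(h,m)\ge\psi(G_K^\varepsilon,m)-\varepsilon$. This set does not depend on $N$. Pick such an $h$ for $m=m_\tau$, and put $h_\tau=w_\tau h/N$.

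Then $f_\tau+h_\tau=(w_\tau/N)(m_\tau\bar r+h)$. By \eqref{eq:lecam}, replacing the law of $k_\tau$ by a Poisson law changes $\E\,\V(m_\tau\bar r+h\mid X_\tau)$ by $o(m_\tau)$, uniformly. With Lemma~\ref{lem:psi}(iii), this gives
\[
N\Lambda_\tau\ge\frac{m_\tau}Nw_\tau^2\big(\psi(G_K,m_\tau)-2\varepsilon-o(1)\big).
\]
When $\Gamma(K)>0$, parts (i) and (ii) of Lemma~\ref{lem:psi} give
\[
w_\tau^2\,\psi(G_K,m_\tau)\ge\frac1{\Gamma(K)}\int_Kw(x)^2\psi(\Gamma_x,m(x))\,d\Gamma-C\varepsilon .
\]
Moreover, $\sum_{\tau:x_\tau\in K}m_\tau/N\to\Gamma(K)$. We sum over the cells, add \eqref{eq:heavy}, and use $\Gamma(M<m<\infty)\le\varepsilon$. The result is
\begin{equation}\label{eq:Lambda}
\liminf_N\,N\sum_\tau\Lambda_\tau\ge\cV(\Gamma)-C\varepsilon .
\end{equation}
In Lemma~\ref{lem:lb} we take $b=O(1/N)$ and $a=N^{3/4}$, so that $ab\to0$ and $10/a^2=o(1/N)$.

\paragraph{The priors stay in $U$.}
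The neighborhood $U$ contains a set of the form
\[
\Big\{\Gamma':\Big|\int\phi_j\,d(\Gamma'-\Gamma)\Big|<\zeta\ \text{ for }j\le n\Big\},
\]
where $\zeta>0$ and the $\phi_j$ are $1$-Lipschitz and bounded by $1$. Fix one such $\phi$, and split $\int\phi\,d\Gamma_N(\nu')$ at $m=M$.

When $m_\tau>M$, the law $\nu'_\tau$ is always within $\varepsilon$ of $\nu_\tau$. So the first part is always within $\varepsilon+o(1)$ of $\int_{m>M}\phi\,d\Gamma$.

The second part has mean within $C\varepsilon+o(1)$ of $\int_{m\le M}\phi\,d\Gamma$, uniformly in $|t|\le a$. This holds because the cells have diameter at most $\varepsilon$, $G_K^\varepsilon$ is within $2\varepsilon$ of $G_K$, and $|th_\tau|\le ab\to0$. This part is a sum of independent terms bounded by $m_\tau/N$, with $\sum(m_\tau/N)^2\le M/N$.

If $\varepsilon$ is small compared with $\zeta$, Hoeffding's inequality therefore shows that $\Gamma_N(\nu')\notin U$ has probability exponentially small in $N$, uniformly in $t$.

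\paragraph{Conclusion.}
For an estimator clipped to $[0,1]$, the instances with profile outside $U$ contribute $o(1/N)$ to $\E_t(\hJ-J)^2$. Lemma~\ref{lem:lb} and \eqref{eq:Lambda} give
\[
\liminf_N\sup_{\nu':\Gamma_N(\nu')\in U}N\cdot\MSE_{\nu'}(\hJ)\ge\cV(\Gamma)-C\varepsilon .
\]
Let $\varepsilon\to0$.\qed

\section{Proof: Optimality of the harmonic weights}
\label{app:harm}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
\emph{The best weights.} Unbiasedness means $\E\omega(k)=1$. For any law of $k$, the averaged variance is
\begin{align}
\big(\eta^2+(c-c')^2\big)\V\big(\omega(k)\big)+\sigma^2\,\E\frac{\omega(k)^2}k
&\ \ge\ (\sigma^2+\eta^2)\,\E\frac{\omega(k)^2}{\varphi(k)}-\eta^2\nonumber\\
&\ \ge\ \frac{\sigma^2+\eta^2}{\E\varphi(k)}-\eta^2,\label{eq:weights}
\end{align}
with the convention $0/0=0$. The last step is the Cauchy--Schwarz inequality. Both steps are equalities for $T^*=c+\varphi(k)(\hat r-c)/\E\varphi(k)$.

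\emph{The upper bounds.} Let $T(X)$ be bounded, continuous, and unbiased for $\bar r$ under every $\nu$. By Lemmas~\ref{lem:psi}(iii) and~\ref{lem:dual}(i), $(1-\varepsilon)\psi(G,m)\le m\,\E_{G^\varepsilon}(T-\bar r)^2$. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:anyT}
\psi(G,m)\le m\,\E_G(T-\bar r)^2 .
\end{equation}
Taking $T=T^*$ proves the middle inequality of \eqref{eq:sandwich}. The last inequality follows from $\E\varphi(k)=m\,\E[1/(1+\rho k)]>m/(1+\rho m)$.

\emph{The lower bound.} Fix $u$ and $\nu$, and put $a(k)=\E_\nu[u(X)\mid k]-\bar r$. By Jensen's inequality and \eqref{eq:D},
\[
q_m(u,\nu)\ge\V_\nu(r)+\E\big[a(k)^2+m(a(k+1)-a(k))^2\big]=\V_\nu(r)+\E(Da)^2/m .
\]
The variable $Da$ is centered, and equals $m\,a(0)$ on an event of probability $e^{-m}$. Hence $\E(Da)^2\ge m^2a(0)^2/(e^m-1)$. Finally, $\int a(0)^2dG=\int(u(\emptyset)-\bar r)^2dG\ge\eta^2$.

\emph{The case of equality.} If $G$ is linear, then $T^*=\E[g\mid X]$ with $g=c+(\bar r-c)/(\rho\,\E\varphi(k))$. For any unbiased $T\in L^2$,
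\[
\E[(T-T^*)(T^*-\bar r)]=\E[(T-T^*)(g-\bar r)]=0,
\]
because $g-\bar r$ depends only on $\nu$. So $T^*$ has the smallest averaged variance among unbiased estimators. Taking $T=Y^\circ(u)/m$ gives equality.

Conversely, suppose that equality holds. Let $u$ be continuous and vanish for large $k$. By \eqref{eq:anyT}, the averaged variance of $T^*+t\,Du$ is smallest at $t=0$. With Mecke's identity, this gives
\[
0=\E[T^*Du]=m\,\E\big[u(X)\big(T^*(X)-T^*(X+r)\big)\big].
\]
Thus $\E[T^*(X+r)\mid X]=T^*(X)$. For $k\ge1$, this reads
\[
\frac{k(\hat r-c)+\E[\bar r-c\mid X]}{1+\rho k}=\frac{k(\hat r-c)}{1-\rho+\rho k},
\]
which says that $G$ is linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\hJ_{\mathrm{HIS}}-J=\sum_\tau e_\tau$ with $e_\tau=\pt(\tau)(T^*_\tau-\bar r(\tau))$, where $T_\tau^*$ is built from the true law of $k_\tau$. Under $G$, the $e_\tau$ are independent and centered given $s$. By \eqref{eq:weights}, the average MSE is $\sum_\tau\E e_\tau^2=\Phi$.

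Put
\[
h_\tau=\gamma_\tau(\bar r(\tau)-c),\qquad\gamma_\tau=\pt(\tau)\Big(\frac1{\rho\,\E\varphi(k_\tau)}-1\Big).
\]
By linearity of $G$, $\pt(\tau)T^*_\tau=\E[f_\tau+h_\tau\mid X_\tau]$. So HIS is the posterior mean of a function of $\nu$, and the orthogonality argument of the previous proof gives (a).

Since $\E[e_\tau\mid\nu_\tau]=0$, we have $\Lambda_\tau=\E(e_\tau-h_\tau)^2-\E h_\tau^2=\E e_\tau^2$. Let $k_\tau^{-i}$ be the count outside round $i$. Jensen's inequality gives
\[
\frac1\rho\ \ge\ \E\varphi(k_\tau)=\sum_i\pi_i(\tau)\,\E\frac1{1+\rho k_\tau^{-i}}\ \ge\ \frac{m_\tau}{1+\rho m_\tau}.
\]
So $0\le\gamma_\tau\le\pt(\tau)/(\rho m_\tau)\le b:=W/(\rho N)$. Lemma~\ref{lem:lb} with $a=\varepsilon/b$ gives the lower bound in (b).

Under the perturbed populations, each $e_\tau$ is still centered, and its second moment is at most $(1+\varepsilon)\E_Ge_\tau^2$. Since $\E_G[e_\tau\mid s]=0$, its conditional mean satisfies $g_\tau^2\le\varepsilon^2\E_G[e_\tau^2\mid s]$. Lemma~\ref{lem:var} with $\kappa=2$ bounds the average MSE by $\sum_\tau(\E e_\tau^2+\E g_\tau^2)\le(1+\varepsilon+\varepsilon^2)\Phi$.
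\end{proof}

\end{document}
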